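\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{A direct approach to block-sparsity of tensor trains---degree spaces and orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-sparse tensor trains have become a common way of building a fixed particle number or polynomial degree into a low-rank ansatz.
They are justified by a structure theorem: if a tensor has fixed degree, then each of its minimal, left canonical tensor trains becomes block-sparse after a unitary gauge transformation.
In this work, we prove this theorem by evaluating one inner product.
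Partial products of the cores that have different degrees are already orthogonal in the given tensor train, so the gauge is a choice of orthonormal basis in each degree.
The proof uses no inductive construction, no eigenvalue or singular value decomposition and no uniqueness theorem for canonical forms.
It also shows that, up to the order of the basis vectors, the gauge can be computed without knowing the degrees.
We complement this with a short proof of a sharpened rank bound for dynamical laws with $K$-mode interactions.
\end{abstract}

\section{Introduction}

Computing with functions of many variables is only feasible when they have structure, and two kinds of structure recur throughout physics and numerical analysis.
One is low rank, which is captured by \emph{tensor trains} (TT) \cite{Ose11}, also called \emph{matrix product states} \cite{PVWC07}.
The other is a fixed value of an additive quantity, such as the particle number of a state or the total degree of a polynomial.
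The two combine well, because the second shows up as a pattern of vanishing blocks in the TT cores.

In quantum many-body physics this \emph{block-sparsity} has long been in use, see ref.~\cite{SPV10} for a general account.
The customary derivation performs a Schmidt decomposition in each symmetry sector and builds the cores from the Schmidt vectors.
It is carried out for SU(2) in ref.~\cite{SZV07}, and the sector-wise decomposition for particle number is described in ref.~\cite{Mut11}.

A proof in the language of linear algebra was given by Bachmayr, G\"otte and Pfeffer \cite[Theorem~3.2]{BGP22}, by induction along the train.
Their result has been applied to polynomial regression \cite{GST21} and underlies recent eigenvalue solvers \cite{BKP26}.
Fuksa, G\"otte, Roth and Eisert based a method for learning dynamical laws on it.
They formulated it as the existence of a unitary gauge for a given left canonical TT, and proved this version by another induction \cite[Theorem~1]{FGRE22}.
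It is their version that we prove.

We make three contributions.
(1) We prove the block-sparsity theorem directly, by showing that the given cores already split every virtual space orthogonally by degree.
This is our main result.
That slices of different degree are orthogonal is also used in ref.~\cite{BGP22}, the closest earlier work.
Our point is that the left canonical condition carries this fact to all virtual spaces at once, after which nothing remains to be computed.
(2) We deduce that the gauge can be found without knowledge of the degrees.
(3) We shorten the count behind the rank bound for $K$-mode interactions in ref.~\cite{FGRE22}, which also makes the bound sharp.

Section~\ref{sec:setup} introduces tensors of fixed degree and Section~\ref{sec:primer} recalls tensor trains.
Section~\ref{sec:bs} states the theorem, draws its consequences and compares the available proofs.
Section~\ref{sec:rank} treats $K$-mode interactions, and Section~\ref{sec:conclusions} concludes.
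The proofs of the numbered statements are in the appendices.

\section{Setup}\label{sec:setup}

Write $[n]=\{1,\dots,n\}$, and fix a dictionary $\Psi_1,\dots,\Psi_p$ of linearly independent univariate functions.
A tensor $\phi\in\R^{p^d}$ stands for the function $\sum\phi_{i_1\dots i_d}\Psi_{i_1}(x_1)\cdots\Psi_{i_d}(x_d)$.
We regard multi-indices as \emph{words} over $[p]$ and write $ab$ for the concatenation of two words.

A \emph{degree map} $w:[p]\to\mathbb{N}_0$ gives each word $a=a_1\dots a_m$ the degree $|a|=w(a_1)+\dots+w(a_m)$.
With $\Omega=\diag(w(1),\dots,w(p))$, the \emph{degree operator} is
\begin{equation}
    L=\sum_{j=1}^d\id^{\otimes(j-1)}\otimes\,\Omega\otimes\id^{\otimes(d-j)}.
\end{equation}
The analogous operators on the first $\ell$ and on the last $d-\ell$ modes are denoted by $L^{<\ell+1}$ and $L^{>\ell}$.
All three are diagonal, and the diagonal entry at a word is its degree.
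Thus $L\phi=\lambda\phi$ is the same as
\begin{equation}\label{eq:support}
    \phi_{ab}=0\quad\text{unless}\quad|a|+|b|=\lambda .
\end{equation}

\section{A primer on tensor trains}\label{sec:primer}

A TT with ranks $r_1,\dots,r_{d-1}$ is a representation
\begin{equation}
    \phi_{i_1\dots i_d}=(C_1)_{i_1}(C_2)_{i_2}\cdots(C_d)_{i_d},
\end{equation}
in which the \emph{core} $C_\ell$ consists of $p$ matrices $(C_\ell)_i\in\R^{r_{\ell-1}\times r_\ell}$ and $r_0=r_d=1$.
Cut this product at the \emph{interface} $\ell$, that is, behind its $\ell$-th factor.
For $a\in[p]^\ell$ and $b\in[p]^{d-\ell}$, define vectors $u_a,v_b$ in the \emph{virtual space} $\R^{r_\ell}$ by
\begin{equation}
    u_a^T=(C_1)_{a_1}\cdots(C_\ell)_{a_\ell},\qquad
    v_b=(C_{\ell+1})_{b_1}\cdots(C_d)_{b_{d-\ell}},
    \qquad\text{so that}\qquad
    \phi_{ab}=\langle u_a,v_b\rangle .
\end{equation}
These are the forward and backward vectors familiar from weighted automata \cite{Kie20}.
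The \emph{interface tensors} are the matrix $\phi^{<\ell+1}$ with rows $u_a^T$ and the matrix $\phi^{>\ell}$ with columns $v_b$.

Over the reals, a \emph{unitary gauge transformation} is given by orthogonal matrices $A_1,\dots,A_{d-1}$.
It acts by $(C_\ell)_i\mapsto A_{\ell-1}(C_\ell)_iA_\ell^T$, with $A_0=A_d=1$.
Adjacent factors cancel in every product, so $\phi$ is unchanged and the effect at the interface $\ell$ depends on $A_\ell$ alone:
\begin{equation}\label{eq:gauge}
    u_a\mapsto A_\ell u_a,\qquad v_b\mapsto A_\ell v_b .
\end{equation}

The TT is \emph{left canonical} if $\sum_i(C_\ell)_i^T(C_\ell)_i=\id$ for all $\ell\in[d-1]$.
Summing over $a_1$, then over $a_2$ and so on, we then have at each of these interfaces
\begin{equation}\label{eq:canonical}
    \sum_a u_au_a^T=\id .
\end{equation}

The ranks are \emph{minimal} if none of them can be lowered in a TT for the same tensor.
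In that case
\begin{equation}\label{eq:span}
    \vspan\{v_b: b\in[p]^{d-\ell}\}=\R^{r_\ell}.
\end{equation}
Indeed, let the columns of $Q$ be an orthonormal basis of the span.
Since $QQ^Tv_b=v_b$, we may replace $(C_\ell)_i$ by $(C_\ell)_iQ$ and $(C_{\ell+1})_i$ by $Q^T(C_{\ell+1})_i$.
This would lower $r_\ell$ if the span were a proper subspace.
The zero tensor has minimal ranks $0$ and leaves nothing to prove, so we take $\phi\neq0$ below.

\section{Block-sparsity}\label{sec:bs}

The blocks we are looking for can be named in advance.
For $n\in\mathbb{Z}$, define the \emph{degree space} at the interface $\ell$ by
\begin{equation}
    V^\ell_n=\vspan\{v_b: b\in[p]^{d-\ell},\ |b|=n\}\subseteq\R^{r_\ell},
\end{equation}
where the span of the empty set is $\{0\}$.
Apart from its last sentence, which identifies the gauge, the following is Theorem~1 of ref.~\cite{FGRE22}.

\begin{theorem}[Block-sparsity]\label{thm:bs}
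Let $\phi$ be given as a left canonical TT with minimal ranks, and let $L\phi=\lambda\phi$.
There are a unitary gauge transformation $\{A_\ell\}_{\ell\in[d-1]}$ and diagonal matrices $\Lambda^{>\ell}$ with non-increasing diagonal entries for which the new interface tensors obey
\begin{align}
    \phi^{>\ell}L^{>\ell}&=\Lambda^{>\ell}\phi^{>\ell},\label{eq:right}\\
    L^{<\ell+1}\phi^{<\ell+1}&=\phi^{<\ell+1}\bigl(\lambda\id-\Lambda^{>\ell}\bigr)\label{eq:left}
\end{align}
for every $\ell\in[d-1]$.
One may take as the rows of $A_\ell$ any orthonormal bases of the spaces $V_n^\ell$, listed by decreasing $n$, and as the diagonal of $\Lambda^{>\ell}$ the corresponding values of $n$.
\end{theorem}

The proof, in Appendix~\ref{app:bs}, consists in noticing that eqs.~\eqref{eq:support} and \eqref{eq:canonical} make the degree spaces orthogonal.

The zero pattern of the cores can now be read off from the definition.
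Extend the notation to the two ends of the train, with $v_b=\phi_b$ at $\ell=0$ and $v_b=1$ for the empty word at $\ell=d$.
The only non-zero degree spaces there are $V^0_\lambda=V^d_0=\R$, so we put $\Lambda^{>0}=\lambda$ and $\Lambda^{>d}=0$.
Since $(C_\ell)_iv_b=v_{ib}$, we have
\begin{equation}\label{eq:shift}
    (C_\ell)_i\,V^\ell_n\subseteq V^{\ell-1}_{n+w(i)}\qquad\text{for all }\ell\in[d].
\end{equation}
In the bases of Theorem~\ref{thm:bs}, this says that the $(s,t)$ entry of $A_{\ell-1}(C_\ell)_iA_\ell^T$ vanishes unless
\begin{equation}\label{eq:rule}
    \Lambda^{>\ell-1}_{ss}=w(i)+\Lambda^{>\ell}_{tt}.
\end{equation}
Conversely, cores with this pattern always represent a tensor of degree $\lambda$, as one sees by adding eq.~\eqref{eq:rule} along any non-zero product of their entries.

The same description tells us how to compute the gauge.

\begin{corollary}[A gauge that does not depend on the degree map]\label{cor:blind}
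In the setting of Theorem~\ref{thm:bs}, select at each interface a basis among the vectors $v_b$ and apply the Gram--Schmidt procedure to it.
Up to their order, the resulting vectors can serve as the rows of $A_\ell$, for every pair $(w,\lambda)$ with $L\phi=\lambda\phi$.
In exact arithmetic they can be found with $O(dpr^3)$ operations, where $r=\max_\ell r_\ell$.
\end{corollary}

See Appendix~\ref{app:blind} for the proof.

\paragraph*{Example: A linear function.}
Take the dictionary $\{1,x\}$ with degrees $0,1$ and the function $x_1+x_2$.
Any orthonormal basis $u_1,u_2$ of $\R^2$, together with $v_1=u_2$ and $v_2=u_1$, gives a minimal left canonical TT.
Each of these is even a Schmidt decomposition, yet for a generic basis no core entry vanishes.
The degree spaces are $V^1_1=\R u_1$ and $V^1_0=\R u_2$.
Rotating them onto the coordinate axes gives the sparse form $(1,x_1)(x_2,1)^T$.

\paragraph*{Other notions of degree.}
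The proof uses only that degrees can be added and subtracted.
Theorem~\ref{thm:bs} therefore holds unchanged for real degrees, and with a dictionary and degree map that vary from mode to mode.
As a sweep of QR decompositions makes a minimal TT left canonical without altering its ranks, this covers the generality of ref.~\cite[Theorem~3.2]{BGP22}.
For degrees in an arbitrary abelian group, such as several conserved charges or a parity, one still obtains the orthogonal degree spaces and eq.~\eqref{eq:shift}.
Complex tensors only require adjoints in place of transposes.

\paragraph*{Comparison with earlier proofs.}
Ref.~\cite{BGP22} works from left to right.
Its counterparts of the degree spaces are spanned by rows of a core and depend on the gauge fixed in the preceding step.
They are orthogonal with respect to a Gram matrix, whose square root is absorbed into the cores before a rotation is applied and the induction hypothesis is restored.
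The first and last cores are treated separately.

Ref.~\cite{FGRE22} works from right to left.
Each step diagonalizes $(\phi^{<\ell})^TL^{<\ell}\phi^{<\ell}$ by the spectral theorem and transports eq.~\eqref{eq:right} through one more core.
Two further cancellation arguments then yield eq.~\eqref{eq:left} and the zero pattern.

The Schmidt route \cite{SZV07,Mut11} is the shortest earlier one that we know.
It takes a singular value decomposition of each sector at each interface, and constructs new cores by expanding the Schmidt vectors of one interface in those of the next.
To arrive at Theorem~\ref{thm:bs}, one must then show that the new TT is a unitary gauge transform of the given one, which is the uniqueness of the canonical form, cf.\ ref.~\cite{PVWC07}.

Our proof shares the starting point \eqref{eq:support} with all three.
However, it passes no information between interfaces, diagonalizes nothing and constructs no second TT.
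Beyond the elementary facts derived in Section~\ref{sec:primer}, it only needs that a subspace of $\R^r$ has an orthonormal basis.

\section{Efficient TT representation of $K$-mode interactions}\label{sec:rank}

Block-sparsity restricts the shape of the cores, while their size has to be controlled by assumptions on the system.
Ref.~\cite{FGRE22} proves two new results of this kind.
The one on decaying interactions follows by truncating a series and applying the integral test, and we have nothing to add to it.
The other concerns the following class, where the count can be shortened.

\begin{definition}[$K$-mode interactions \cite{FGRE22}]
A dynamical law $f=(f_1,\dots,f_d)$ is \emph{$K$-mode interacting with separation rank $N$} if $f_k=\sum_Jh_{k,J}$.
Here $J$ runs over the $K$-element subsets of $[d]$ containing $k$, and each $h_{k,J}$ is a sum of at most $N$ products of univariate functions of the variables $x_j$, $j\in J$.
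\end{definition}

We use a dictionary whose span contains the constants and all these univariate factors.
In a TT for the whole law $f$, the output index $k$ is attached to the last core.
Let $m_\ell=\binom dK-\binom\ell K-\binom{d-\ell}K$ be the number of $K$-element sets meeting both sides of the interface $\ell$.
Put $\delta_n=1$ if $n\ge K$, and $\delta_n=0$ otherwise.

\begin{theorem}[Ranks of $K$-mode interacting systems]\label{thm:rank}
Let $f$ be $K$-mode interacting with separation rank $N$. Then
\begin{enumerate}
    \item every $f_k$ has a TT with all ranks at most $N\binom{d-1}{K-1}$, and
    \item $f$ has a TT with ranks $r_\ell\le NKm_\ell+\ell\,\delta_\ell+\delta_{d-\ell}$.
\end{enumerate}
For a sufficiently large dictionary, the second bound cannot be lowered.
\end{theorem}

The proof is in Appendix~\ref{app:rank}.
The second bound in ref.~\cite[Theorem~9]{FGRE22} is $c_2+\ell\binom{\ell-1}{K-1}+1$, where
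\begin{equation}
    c_2=N\left[d\binom{d-1}{K-1}-\ell\binom{\ell-1}{K-1}-(d-\ell)\binom{d-\ell-1}{K-1}\right]=NKm_\ell .
\end{equation}
As $\delta_\ell\le\binom{\ell-1}{K-1}$, Theorem~\ref{thm:rank} contains that result.
The division of the terms into three groups in our proof is taken from there.
The only change is to add up the terms on the left of the interface before counting them.

\section{Conclusions}\label{sec:conclusions}

A minimal left canonical TT of fixed degree carries its block structure from the start, in the form of mutually orthogonal degree spaces.
Once these spaces are defined by partial products of the cores, their orthogonality takes one line, and the zero pattern of the cores is a restatement of the definition.
The gauge transformation merely aligns them with the coordinate axes.
Our statements concern exact eigenvectors and exact arithmetic, and we have not studied the stability of Corollary~\ref{cor:blind} under noise.

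\appendix

\section{Proof of Theorem \ref{thm:bs}}\label{app:bs}

Theorem~\ref{thm:bs} asks for one orthogonal matrix per interface, and by eq.~\eqref{eq:gauge} these can be chosen independently.
Fix $\ell\in[d-1]$ and write $V_n=V_n^\ell$.
If $|b|\neq|c|$, then eq.~\eqref{eq:canonical} gives
\begin{equation}
    \langle v_b,v_c\rangle=\sum_a\langle v_b,u_a\rangle\langle u_a,v_c\rangle=\sum_a\phi_{ab}\,\phi_{ac}=0,
\end{equation}
because by eq.~\eqref{eq:support} a non-zero term would require $|b|=\lambda-|a|=|c|$.
Thus the $V_n$ are mutually orthogonal, and by eq.~\eqref{eq:span} their sum is $\R^{r_\ell}$.
Again by eq.~\eqref{eq:support}, $u_a$ is orthogonal to every $V_n$ with $n\neq\lambda-|a|$, so $u_a\in V_{\lambda-|a|}$.
By definition, $v_b\in V_{|b|}$.

Let the rows of $A_\ell$ be orthonormal bases of the $V_n$, listed by decreasing $n$, and let the diagonal matrix $\Lambda^{>\ell}$ record the $n$ of each row.
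Then $A_\ell$ is orthogonal and $\Lambda^{>\ell}A_\ell z=nA_\ell z$ for $z\in V_n$.
In particular,
\begin{equation}
    |b|\,A_\ell v_b=\Lambda^{>\ell}A_\ell v_b,\qquad
    |a|\,A_\ell u_a=\bigl(\lambda\id-\Lambda^{>\ell}\bigr)A_\ell u_a .
\end{equation}
These are column $b$ of eq.~\eqref{eq:right} and the transpose of row $a$ of eq.~\eqref{eq:left}. \qed

\section{Proof of Corollary \ref{cor:blind}}\label{app:blind}

The vectors in Corollary~\ref{cor:blind} are constructed without reference to degrees, so we may fix any pair $(w,\lambda)$ with $L\phi=\lambda\phi$.
The Gram--Schmidt procedure subtracts from a selected vector $v_b$ its projection onto the span of the earlier ones.
By Appendix~\ref{app:bs}, the earlier vectors of other degrees are orthogonal to $V^\ell_{|b|}$, so only those of degree $|b|$ contribute and the result stays in $V^\ell_{|b|}$.
The output is therefore a union of orthonormal bases of the degree spaces, and Theorem~\ref{thm:bs} applies after sorting.

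For the operation count we choose nested sets of words, as is done in cross approximation \cite{OT10}.
If the vectors $v_b$ with $b\in B$ form a basis at the interface $\ell$, then by eq.~\eqref{eq:span} the $pr_\ell$ vectors $v_{ib}=(C_\ell)_iv_b$ with $i\in[p]$ and $b\in B$ span $\R^{r_{\ell-1}}$.
Forming them, selecting a basis and orthonormalizing it takes $O(pr^3)$ operations, counting square roots and zero tests.
We start from the empty word at $\ell=d$ and repeat this $d-1$ times. \qed

\section{Proof of Theorem \ref{thm:rank}}\label{app:rank}

Theorem~\ref{thm:rank} bounds TT ranks, for which we use a standard fact \cite[Theorem~2.1]{Ose11}: if the unfolding $(\phi_{ab})_{a,b}$ of a tensor at each interface $\ell$ has rank $\rho_\ell$, then the tensor has a TT with $r_\ell\le\rho_\ell$ for all $\ell$.
It thus suffices to write the function as a sum of the stated number of products of a \emph{left factor}, depending on $x_1,\dots,x_\ell$, and a \emph{right factor}, depending on the remaining variables and the output index.

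The first claim holds because $k$ lies in $\binom{d-1}{K-1}$ sets $J$, each contributing at most $N$ products.
For the second, write $f=\sum_{k,J}h_{k,J}\,e_k$, with $e_k$ the standard basis of $\R^d$.
Each of the $m_\ell$ sets meeting both sides occurs for $K$ values of $k$, which gives at most $NKm_\ell$ products.
The terms with $J\subseteq[\ell]$ exist only if $\ell\ge K$, and for each $k\le\ell$ they add up to one product with right factor $e_k$.
The terms with $J\cap[\ell]=\emptyset$ exist only if $d-\ell\ge K$, and they add up to one product with left factor $1$.
The total is at most $NKm_\ell+\ell\,\delta_\ell+\delta_{d-\ell}$.

For sharpness, let the dictionary contain $1$, let every $h_{k,J}$ consist of exactly $N$ products, and use a different non-constant dictionary element for every univariate factor.
The left factors above then have non-empty, pairwise disjoint supports in the product basis, and so do the right factors.
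Both families are linearly independent, so the rank of the unfolding equals the number of products.
Since the unfolding of any TT factors through $\R^{r_\ell}$, no TT has a smaller $r_\ell$. \qed

\end{document}
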